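# The Sample Cost of Relaxing Joint Observability in Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed inverse covariance estimator of Yao and Sundaram assumes joint observability: every pair of the $p$ variables is observed together by some agent. We determine how far this assumption can be relaxed, and at what cost in samples, on locally tree-like graphs. Suppose the minimum degree is $d\ge3$ and the nonzero partial correlations have magnitude at least $\alpha$. If the agents observe a fraction $q\gtrsim(\log p)/p$ of the pairs, the minimax number of samples per agent is $q^{-\gamma}$, up to logarithms and an arbitrarily small loss in the exponent, for an explicit $\gamma(d,\alpha)>1$. The lower bound allows adaptive observation and unlimited communication, and it applies even to recovering a constant fraction of the edges. The matching construction is non-adaptive and needs no genericity or sign condition on the weights.

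## I. INTRODUCTION

In sensor networks and neural recordings, no single device sees all of the variables whose dependencies are of interest. Yao and Sundaram [1] give an online algorithm with which a network of agents learns a sparse inverse covariance matrix from such partial views. Their guarantees assume *joint observability*, which they present as necessary. The assumption is expensive: if each agent sees $m$ variables, it takes at least $(p/m)^2$ agents to cover all pairs, although about $p/m$ would cover all variables.

Missing pairs have been studied under the name graph quilting. Vinci, Dasarathy and Allen [2] give conditions for recovering the edges among observed pairs and a superset of the remaining edges. Later work uses low-rank structure [3] or integer programming [4]. Lugosi, Truszkowski, Velona and Zwiernik [5] recover graphs of bounded degree and treewidth from $p\,\mathrm{polylog}\,p$ adaptively chosen covariances. They assume generic weights, and they treat noisy covariances only for trees. We know of no earlier result that determines how the sample size must grow as the fraction of observed pairs tends to zero.

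In this paper, we find that rate for a class containing almost every bounded-degree graph with minimum degree at least three and girth at least seven. Up to the losses stated in Corollary 1, the number $M$ of observed pairs and the number $t$ of samples per agent trade off according to
$$M\,t^{1/\gamma}\approx p^2 .$$
At one end of this curve, $O(p/\log p)$ agents that see $O(\log p)$ variables each recover the whole matrix from polynomially many samples. Our lower bound also shows that some restriction on the graph is needed. On a grid, polynomially many samples save only a polylogarithmic factor over joint observability.

## II. PROBLEM FORMULATION

Let $X\sim\mathcal N(0,S^*)$ in $\mathbb R^p$ and let $\Omega^*=(S^*)^{-1}$. The unknown graph $\mathcal G$ on $[p]=\{1,\dots,p\}$ joins $u\ne v$ when $\Omega^*(u,v)\neq0$. We write $N[u]$ for the set consisting of $u$ and its neighbors. Unmarked norms are Euclidean or spectral. For a vector $z$, we write $z_{(k)}$ for the $k$-th largest of the numbers $|z_j|$.

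Agent $i$ observes the variables in a nonempty set $V_i\subseteq[p]$, counting any that it obtains from its neighbors. The *load* of the network is $M=\sum_i|V_i|^2$. Joint observability forces $M\ge p^2$. We consider two kinds of access to the data.

**Definition 1.** A *sampling scheme* chooses sets $V_i$ and integers $t_i\ge1$. For each $i$, it receives $t_i$ new independent samples of $X_{V_i}$.

**Definition 2.** An *entry scheme* chooses pairs $(u_i,v_i)$ and tolerances $\delta_i\in(0,1]$. For each $i$, it receives an arbitrary number within $\delta_i$ of $S^*(u_i,v_i)$.

Each choice may be random and may depend on everything received so far. Communication and computation are free.

Definition 1 describes agents that record at different times, as in [2]. Definition 2 describes estimators that rely only on an error bound for the covariances they hold, as the convergence analysis in [1] does.

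Our upper bound also holds when all agents sample simultaneously. Our lower bound does not cover estimators that exploit exact simultaneous samples, and it cannot. In that setting the sample covariance has rank at most $t$, so $t$ of its columns almost surely determine all of it.

## III. BACKGROUND

Fix an integer $d\geq3$, put $b=d-1$, and fix $0<\alpha<1/(2\sqrt b)$. Define
$$\theta=\frac{1-\sqrt{1-4b\alpha^2}}{2b\alpha},\qquad \gamma=\frac{2\log(1/\theta)}{\log b}.\tag{1}$$
Then $\theta=\alpha(1+b\theta^2)$ and $\theta<b^{-1/2}$, so $\gamma>1$.

The exponent has a simple interpretation. On the $d$-regular tree with partial correlations $\alpha$, the correlation at distance $r$ is $\theta^r$. With $t$ samples, each node is therefore detectably correlated with about $t^{1/\gamma}$ others.

We use the following published facts.

- **(F1)** Every $d$-regular bipartite graph has a signing of its adjacency matrix with norm at most $2\sqrt b$ [6].
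- **(F2)** In the configuration model with degrees between $3$ and a constant, the probability of having no cycle of length at most six is bounded away from zero as $p\to\infty$. The same holds in the $d$-regular bipartite model [7].
- **(F3)** Halfspaces cut at most $(p+1)^{k+1}$ subsets from $p$ points in $\mathbb R^k$ (see [8]).
- **(F4)** For bounded $f$, we have $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ (the Donsker–Varadhan inequality).

Several ideas in our proofs come from other settings. Mathieu and Zhou [9] use random reference nodes to reconstruct random regular graphs from distances. Counting unique neighbors is the basic argument for expander codes [10], and greedy selection of sparse vectors appears in dictionary learning [11]. We also use walk sums [12], polynomial approximation of inverses [13], and $\varepsilon$-nets [8]. Green functions of trees are used in [14] to show that eigenfunctions have large support, a statement related in spirit to Theorem 2 below.

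## IV. OBSERVATION PROTOCOL AND ALGORITHM

We first specify the models. Fix $D\ge d$ and
$$0<\mu\le\frac{1-2\alpha\sqrt b}{1+2\alpha\sqrt b},$$
and let $\eta,\zeta\in(0,1)$.

**Assumption 1.** The eigenvalues of $\Omega^*$ lie in $[\mu,1/\mu]$.

**Assumption 2.** All degrees of $\mathcal G$ lie in $[d,D]$. Every edge satisfies $|\Omega^*(u,v)|\ge\alpha\sqrt{\Omega^*(u,u)\Omega^*(v,v)}$.

**Assumption 3.** The girth of $\mathcal G$ is at least seven. Every set $U$ of at most $\zeta p$ nodes spans at most $(1+\eta)|U|$ edges.

We will need $\eta$ to be small. The following standard lemma shows that typical graphs allow this.

**Lemma 1.** For every $\eta$ there is $\zeta=\zeta(\eta,D)$ with the following property. A uniformly random graph of girth at least seven with prescribed degrees in $[3,D]$ satisfies Assumption 3 with probability tending to one. For all large even $p$, some $d$-regular bipartite graph also satisfies it.

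The designer picks a uniformly random set $L$ of $m$ *reference variables* and splits $[p]$ into $\lceil p/m\rceil$ blocks of size at most $m$. Each agent observes one block together with $L$. The load is at most $8pm$.

The agents estimate only the rows of $S^*$ indexed by $L$ and the diagonal. Call these estimates $\hat S$. Each such entry is observed by some agent and can be relayed over any connected communication graph. At most $Dm$ edges of $\mathcal G$ have their covariance estimated.

Column $u$ of $\Omega^*$ is a sparse vector that is orthogonal to every row of $S^*$ except row $u$. The algorithm searches for such vectors. Given an error level $\delta$ and a set $W\subseteq[p]$, define the polytope
$$\mathcal P_W=\big\{w:\ \operatorname{supp}w\subseteq W,\ \ \|w\|_\infty\le1,\ \ |(\hat Sw)_l|\le(D+1)\delta\ \text{ for all } l\in L\setminus W\big\}.$$

**Algorithm 1: Recovery from reference variables.**

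*Input:* $L,\hat S,\delta$. *Parameters:* $D,\mu$.

1. For $s=1,\dots,D+1$, let $\mathcal H_s$ be the span of the vectors accepted at earlier stages. For each $W$ of size $s$, let $w_W$ be a point of $\mathcal P_W$ farthest from $\mathcal H_s$. Accept $W$ and $w_W$ if this distance is at least $\mu^2/2$.
2. Declare $\{u,v\}$ an edge if it is contained in two accepted sets.
3. With $N[u]$ computed in this graph, let $\hat Y$ have columns $w_{N[u]}/w_{N[u]}(u)$. Output the graph and the symmetric part $\hat\Omega$ of $\hat Y\operatorname{diag}\big(\hat Y^{-1}(u,u)/\hat S(u,u)\big)$.

A farthest point can be found among the vertices of $\mathcal P_W$, so the algorithm takes $p^{O(D)}$ arithmetic operations.

## V. SAMPLE COMPLEXITY ANALYSIS

We state the lower bound, then the upper bound, and then combine them. All proofs are in the Appendix. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters.

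### A. A Lower Bound for Adaptive Schemes

For a covariance matrix $\Sigma$ with unit diagonal and for $t\ge1$, let
$$\Delta(t)=\max_x\sum_y\min\{1,\ t\,\Sigma(x,y)^2\}.$$
This is a smoothed count of the variables whose correlation with a given one is visible in $t$ samples. The next theorem holds for every bounded-degree graph.

**Theorem 1.** Let $\Sigma$ have unit diagonal and eigenvalues in $[\mu,1/\mu]$, and let the graph of $\Sigma^{-1}$ have maximum degree at most $D$. Set $S^*(u,v)=\Sigma(\pi u,\pi v)$ for a uniformly random permutation $\pi$. Suppose that a sampling scheme always satisfies
$$\sum_i|V_i|^2\Delta(t_i)\le B$$
and outputs at most $Dp$ pairs. Then the expected number of edges of $\mathcal G$ among these pairs is at most $C(1+B/p)$, where $C=C(D,\mu)$. This holds even if the scheme knows $\Sigma$.

The same conclusion holds for entry schemes with $\sum_i\Delta(\delta_i^{-2})\le B$, when entries of magnitude at most $\delta_i$ are reported as zero and all others exactly.

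**Lemma 2.**

(a) Every $d$-regular bipartite graph is the graph of a matrix $\Sigma^{-1}$ satisfying Assumptions 1 and 2, such that $\Sigma$ has unit diagonal and $\Delta(t)\le Ct^{1/\gamma}$.

(b) If $\Sigma$ is as in Theorem 1 and the graph of $\Sigma^{-1}$ is a grid of fixed dimension $k$, then $\Delta(t)\le C\log^k(2t)$.

Thus finding a constant fraction of the edges of a randomly labeled grid, with $t$ samples per agent, requires load at least $cp^2/\log^k(2t)$. For a perfect matching we have $\Delta\le2$, so load $cp^2$ is required for every $t$. In this worst-case sense, joint observability is necessary up to a constant factor.

### B. Error Bounds for Algorithm 1

A wrong sparse vector $w$ could pass the test in Algorithm 1 if cancellations made $S^*w$ small on $L$. The nearest reference variable may be much farther away than the girth, so a computation on one tree does not exclude this. The next theorem shows that no choice of weights produces decay with a better exponent than on the tree. Put $k_0=8(D+1)$.

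**Theorem 2.** For every $\epsilon>0$ there are $\eta_0,c,\Lambda>0$, depending only on $d,D,\alpha,\mu,\epsilon$, with the following property. Suppose Assumptions 1–3 hold with $\eta\le\eta_0$, and $\Omega^*z$ has at most $D+1$ nonzero entries. Then
$$z_{(K)}\ge c\,K^{-(\gamma+\epsilon)/2}\,z_{(k_0)}\qquad\text{for all } k_0\le K\le\zeta p/\Lambda .$$

For the rest of the paper, write $\chi=(p/m)\log p$.

**Theorem 3.** Fix $\epsilon>0$, and suppose Assumptions 1–3 hold with $\eta$ sufficiently small in terms of $d,D,\alpha,\mu,\epsilon$. Let $p$ be large and $C\log p\le m\le p$. With probability at least $1-1/p$ over $L$, the following holds. Whenever all entries of $\hat S$ have error at most $\delta\le c\chi^{-(\gamma+\epsilon)/2}$, Algorithm 1 outputs $\mathcal G$ and
$$\|\hat\Omega-\Omega^*\|\le C\chi^{(\gamma+\epsilon)/2}\delta .$$

In particular, suppose each agent has $t\ge C\chi^{\gamma+\epsilon}\log p$ samples, whether or not the agents sample simultaneously. Then with probability at least $1-2/p$, the graph is recovered and $\|\hat\Omega-\Omega^*\|\le C\sqrt{\chi^{\gamma+\epsilon}\log p/t}$.

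### C. The Trade-off

Call a scheme *successful* if it outputs $\mathcal G$ with probability at least $1/2$ for every model satisfying Assumptions 1–3. Let $t^*$ be the least $t$ for which some successful sampling scheme has load at most $8pm$ and all $t_i\le t$. Let $\delta^*$ be the supremum of the $\delta$ for which some successful entry scheme uses at most $8pm$ entries, all with tolerance $\delta$.

**Corollary 1.** Fix $\epsilon>0$, take $\eta$ as in Theorem 3, and take $\zeta$ as in Lemma 1. For all large even $p$ and all $C\log p\le m\le p$,
$$c\Big(\frac pm\Big)^{\gamma}\ \le\ t^*\ \le\ C\Big(\frac{p\log p}{m}\Big)^{\gamma+\epsilon}\log p,$$
$$c\Big(\frac{m}{p\log p}\Big)^{(\gamma+\epsilon)/2}\ \le\ \delta^*\ \le\ C\Big(\frac mp\Big)^{\gamma/2}.$$

Hence choosing the observed sets adaptively does not improve the exponent. As $\alpha$ approaches $1/(2\sqrt{d-1})$, the exponent $\gamma$ tends to one, and pairs can be exchanged for samples almost proportionally.

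## VI. EXAMPLE

Take $d=D=3$. By (1), $\alpha=1/3$ gives $\gamma=2$, and $\alpha=2/9$ gives $\gamma=4$. The table evaluates Corollary 1, omitting constants, logarithms and the arbitrarily small loss in the exponent.

| Variables per agent | Agents for joint observability | Agents used here | $t^*$ for $\alpha=1/3$ | $t^*$ for $\alpha=2/9$ |
|---|---|---|---|---|
| $p^{3/4}$ | $p^{1/2}$ | $p^{1/4}$ | $p^{1/2}$ | $p$ |
| $p^{1/2}$ | $p$ | $p^{1/2}$ | $p$ | $p^2$ |
| $\log p$ | $p^2$ | $p$ | $p^2$ | $p^4$ |

On a planar grid, the load in the middle row would require at least $\exp(cp^{1/4})$ samples per agent.

## VII. CONCLUSION

On locally tree-like graphs, joint observability can be relaxed to $O(p\log p)$ observed pairs. The exponent in (1) gives the cost in samples throughout the range. We have not determined the logarithmic factors or removed the loss $\epsilon$. Our constants are large, and we leave open whether a running time with exponent independent of $D$ achieves the same trade-off.

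## APPENDIX

### A. Proof of Lemma 1

Work in either model of (F2), and let $|U|=k\le p/(8D)$. If $U$ spans more than $(1+\eta)k$ edges, then it has $\lceil(1+\eta)k\rceil$ half-edges that lie on distinct edges and are all paired into $U$. There are at most $2^{Dk}$ choices of these half-edges.

Expose their partners in turn. Each has at least $p$ candidates, of which at most $Dk$ belong to $U$. The probability that some set violates Assumption 3 in this way is therefore at most
$$\sum_{1\le k\le\zeta p}\binom pk2^{Dk}\Big(\frac{Dk}p\Big)^{(1+\eta)k}\le\sum_{1\le k\le\zeta p}\Big(e2^DD^2(k/p)^\eta\Big)^k .$$
If $e2^DD^2\zeta^\eta\le1/2$, this tends to zero by dominated convergence. By (F2), it still tends to zero after conditioning on girth at least seven. The conditioned graph is uniform in its class. ∎

### B. Proof of Theorem 1

We attach to the experiment a random process that *marks* nodes. The number of marks will bound both the number of edges found and the information in the samples. Comparing the two bounds shows that few nodes are marked. Since $\Delta\ge1$, the scheme makes at most $B$ choices.

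*Step 1: marking.* Initially no node is marked. Let $\kappa:[p]^2\to[0,1]$ be symmetric. To *test* a pair $\{u,v\}$ with $\kappa$, do nothing if both nodes are marked. Otherwise toss a coin with heads probability $\kappa(\pi u,\pi v)$, and mark both nodes on heads. The *price* of this toss is $\max_x\sum_y\kappa(x,y)$.

When the scheme chooses $(V_i,t_i)$, test all pairs in $V_i$ in a fixed order with
$$\kappa_i(x,y)=\min\{1,\ t_i\Sigma(x,y)^2\},$$
and then draw the samples. At the end, test each output pair with the adjacency matrix of the graph of $\Sigma^{-1}$. The scheme does not see the tosses.

The total price is at most $B'=B+D^2p$. Let $Z$ be the final number of marked nodes. Both ends of every correct output edge are marked, so there are at most $DZ/2$ such edges. There are also at most $Z$ heads.

*Step 2: a comparison experiment.* Let $P$ be the joint law of $\pi$, the scheme's random seed, the tosses and the samples. Define $Q$ in the same way, except that round $i$ draws its samples from $\mathcal N(0,S_i')$. Here $S_i'$ is obtained from $S_i=S^*_{V_iV_i}$ by zeroing all off-diagonal entries in the rows and columns of the nodes that are still unmarked.

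The matrix $S_i'$ is a direct sum of an identity matrix and a principal submatrix of $S^*$. Its eigenvalues therefore lie in $[\mu,1/\mu]$. Bounding the divergence by its symmetrization gives
$$\mathrm{KL}\big(\mathcal N(0,S_i)\,\|\,\mathcal N(0,S_i')\big)\le\tfrac12\operatorname{tr}\big[(S_i'^{-1}-S_i^{-1})(S_i-S_i')\big]\le\frac{\|S_i-S_i'\|_F^2}{2\mu^2}.$$

Every zeroed pair was tossed in round $i$ and came up tails. For such a pair $\kappa_i<1$, so $t_iS^*(u,v)^2$ equals the heads probability of its toss. The divergence contributed by the $t_i$ samples is thus at most $\mu^{-2}$ times the sum of the heads probabilities in that round. The expected sum of all heads probabilities is the expected number of heads. The chain rule now yields
$$\mathrm{KL}(P\|Q)\le\mu^{-2}\,\mathbb E_PZ.\tag{2}$$

*Step 3: marks are rare under $Q$.* Generate the samples under $Q$ by applying $(S_i')^{1/2}$ to independent standard normal variables. Condition on these variables and on the seed.

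Let the *record* list the outcomes of the tosses, together with $(\pi u,\pi v)$ for each head. The matrix $S_i'$ depends on $\pi$ only through the marked nodes. The record so far therefore determines all samples so far and the next toss, and the possible records form a finite tree.

For a complete record $\mathbf r$, let $\omega(\mathbf r)$ be the product of the heads probabilities over its heads. The record fixes $\pi$ on $Z(\mathbf r)$ nodes, so
$$Q(\mathbf r)\le\frac{(p-Z(\mathbf r))!}{p!}\,\omega(\mathbf r)\le(e/p)^{Z(\mathbf r)}\omega(\mathbf r).$$
For any $\lambda\ge1$, it follows that
$$\mathbb E_Q(\lambda/e)^Z\le\sum_{\mathbf r}\omega(\mathbf r)(\lambda/p)^{Z(\mathbf r)} .$$

Each summand is a product with one factor per toss. At a toss of price $h$, tails has factor $1$. The factors of the possible heads outcomes sum to at most $h\lambda/p$ if one node is unmarked, and to at most $ph(\lambda/p)^2$ if both are. In either case, all factors at this toss sum to at most $\exp(\lambda^2h/p)$.

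Dividing the factors at each toss by this quantity defines a sub-probability measure on the leaves. Prices along every path sum to at most $B'$, so
$$\mathbb E_Q(\lambda/e)^Z\le\exp(\lambda^2B'/p).\tag{3}$$
This bound persists when the conditioning is removed.

*Step 4: conclusion.* Take $\lambda=\exp(2+\mu^{-2})$. By (F4), (2) and (3),
$$(1+\mu^{-2})\,\mathbb E_PZ\le\mu^{-2}\,\mathbb E_PZ+\lambda^2B'/p .$$
Hence $\mathbb E_PZ\le\lambda^2(B/p+D^2)$, which proves the claim for sampling schemes.

For an entry scheme, test each requested off-diagonal pair with $\kappa_i(x,y)=\mathbf 1\{|\Sigma(x,y)|>\delta_i\}$. The price is at most $\Delta(\delta_i^{-2})$. After the test, either both nodes are marked or the answer is zero. Diagonal answers do not depend on $\pi$. The record thus determines all answers, and Steps 3 and 4 apply with $Q=P$. ∎

### C. Proof of Lemma 2

(a) Let $A$ be a signing from (F1), and let $\Sigma$ be $(I-\alpha A)^{-1}$ rescaled to unit diagonal. The condition number of $I-\alpha A$ is at most $1/\mu$, so the eigenvalues of $\Sigma$ lie in $[\mu,1/\mu]$. Rescaling preserves partial correlations, so Assumption 2 holds.

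Put $\rho=\theta\sqrt b<1$. For $x=2\sqrt b\cos\phi$,
$$\frac1{1-\alpha x}=\frac{1+\rho^2}{1-\rho^2}\Big(1+2\sum_{\ell\ge1}\rho^\ell\cos\ell\phi\Big).$$
Truncation at $\ell=r$ approximates $(I-\alpha A)^{-1}$ within $C\rho^r$ in norm by a polynomial of degree $r$ in $A$. The entries of that polynomial vanish at distances greater than $r$. Consequently
$$\sum_{y:\ \operatorname{dist}(x,y)>r}\Sigma(x,y)^2\le C(b\theta^2)^r,\qquad\text{and so}\qquad\Delta(t)\le Cb^r(1+t\theta^{2r}).$$
Take $r=\lceil\log t/(2\log(1/\theta))\rceil$.

(b) We have $\Sigma=\mu\sum_{\ell\ge0}(I-\mu\Sigma^{-1})^\ell$. Truncation at $\ell=r$ has error at most $\mu^{-1}(1-\mu^2)^r$, which is at most $t^{-1/2}$ for some $r\le C\log(2t)$. As in (a), $\Delta(t)$ is then at most one plus the largest size of a ball of radius $r$. ∎

### D. Proof of Theorem 2

Rescale the coordinates so that $\Omega^*$ has unit diagonal. This preserves the support of $\Omega^*z$ and changes each $z_{(k)}$ by a factor between $\sqrt\mu$ and $1/\sqrt\mu$. The rescaled matrix $\Omega$ has eigenvalues in $[\nu,1/\nu]$, where $\nu=\mu^2$.

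A set $T\not\ni u$ is a *branch of depth $R$ at $u$* if two conditions hold:

- $T\cup\{u\}$ induces a tree of depth $R$ rooted at $u$, in which $u$ has one child.
- Every node of $T$ at depth less than $R$ has all of its neighbors in $T\cup\{u\}$.

We show that a branch attached to a large entry carries much mass, and then that there are many branches.

**Lemma 3.** For $0<s<2/\gamma$ and $H>0$, there is $R=R(d,\alpha,\mu,s,H)$ with the following property. Let $T$ be a branch of depth $R$ at $u$, and let $\tau>0$. Suppose that $\Omega z$ vanishes on $T$, that $|z_u|\ge\tau$, and that $|z_j|\le\tau$ on $T$. Then $\sum_{j\in T}|z_j|^s\ge H\tau^s$.

*Proof.* Scale so that $\tau=1$, and suppose the conclusion fails. Since $s<2$, we get $\sum_{j\in T}z_j^2\le H$. Since $b\theta^s>1$, we can fix $r$ with $b^{r-1}(\theta^r/2)^s\ge H$.

Flip signs of coordinates so that $\Omega$ is negative on every edge of the tree. Let $v$ be the child of $u$, and let $T^\circ$ consist of the nodes of $T$ at depth less than $R$. Write $\Omega_{T^\circ T^\circ}=I-A$. The matrix $A$ is nonnegative and is at least $\alpha$ on edges. By Perron–Frobenius, $\|A\|\le1-\nu$.

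The equations indexed by $T^\circ$ read
$$(I-A)z_{T^\circ}=|\Omega(v,u)|\,z_ue_v+y,$$
where $y$ is supported at depth $R-1$ and $\|y\|\le\sqrt H/\nu$. For $j$ at depth $r<R$, the Neumann series gives
$$|z_j|\ge\alpha\sum_{\ell\ge0}A^\ell(j,v)-\nu^{-2}(1-\nu)^{R-1-r}\sqrt H.\tag{4}$$

The set $T^\circ$ contains a complete $b$-ary tree with $R-1$ levels that is rooted at $v$ and contains $j$. The sum in (4) is at least the total weight of the walks from $v$ to $j$ in this tree, with weight $\alpha$ per step. As $R\to\infty$, that weight increases to its value on the infinite $b$-ary tree.

On the infinite tree, closed walks at the root have total weight
$$F=\sum_{k\ge0}\frac1{k+1}\binom{2k}k(b\alpha^2)^k=\frac\theta\alpha .$$
Split a walk at its last visit to each node of the path from $v$ to $j$. This shows that the walks from $v$ to $j$ have total weight $F^r\alpha^{r-1}=\theta^r/\alpha$.

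For $R$ large enough, (4) therefore gives $|z_j|\ge\theta^r/2$ at every node of depth $r$. There are at least $b^{r-1}$ such nodes, so the conclusion holds after all. ∎

**Lemma 4.** Let $\Lambda=D^{R+1}$ and $\eta\le1/(8\Lambda)$. Let $|W|\le D+1$, and let $|J|=k$ with $k_0\le k\le\zeta p/\Lambda$. Then there are at least $k/2$ disjoint branches of depth $R$ at nodes of $J$ that avoid $J\cup W$. Together with $J$, they contain at most $\Lambda k$ nodes.

*Proof.* Let $U=J\cup W$, so that $|U|\le9k/8$. Let $U'$ be the set of nodes within distance $R$ of $U$. Then $|U'|\le\Lambda k$.

Give each node of $U'\setminus U$ a parent that is one step closer to $U$. This uses $|U'|-|U|$ edges. Call the other edges inside $U'$ *extra*. By Assumption 3, there are at most $|U|+\eta|U'|\le5k/4$ extra edges.

There are at least $3k$ ordered pairs $(u,v)$ with $u\in J$ and $v$ adjacent to $u$. For each, either $uv$ is extra or $v$ is a child of $u$. In the second case, let $T_v$ consist of $v$ and its descendants. Discard the pair if $uv$ is extra or if $T_v$ contains an end of an extra edge.

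Each end of each extra edge causes at most one discard. At least $3k-5k/2$ pairs remain, and their sets $T_v$ are the required branches. ∎

*Proof of Theorem 2.* Put $a=(\gamma+\epsilon)/2$. Choose $s\in(1/a,2/\gamma)$ and $H=4/(as-1)$. Take $R$ from Lemma 3, and let $\Lambda=D^{R+1}$ and $\eta_0=1/(8\Lambda)$.

We claim that if $k_0\le k\le\zeta p/\Lambda$ and $z_{(k)}>0$, then
$$j^az_{(j)}\ge k^az_{(k)}\quad\text{for some } j\in(k,\Lambda k].\tag{5}$$
Apply Lemma 4 with $W=\operatorname{supp}\Omega z$ and with $J$ indexing the $k$ largest entries of $|z|$. Then apply Lemma 3 to each branch with $\tau=z_{(k)}$. We obtain
$$\sum_{k<j\le\Lambda k}z_{(j)}^s\ge\frac k2Hz_{(k)}^s=\frac{2k}{as-1}z_{(k)}^s .$$
If (5) failed, the left side would be at most
$$z_{(k)}^s\int_k^\infty(k/x)^{as}\,dx=\frac k{as-1}z_{(k)}^s .$$
This contradiction proves the claim.

We may assume $z_{(k_0)}>0$. Starting from $k_0$, apply (5) until the index $j$ is at least $K$. Then $j\le\Lambda K$, and $z_{(K)}\ge z_{(j)}\ge(\Lambda K)^{-a}z_{(k_0)}$. ∎

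### E. Proof of Theorem 3

We need two further lemmas. The first shows that $L$ detects every vector that is spread out. Put
$$h=\lceil(2D+4)(p/m)\log(p+1)\rceil,\qquad K=2h+D+1 .$$
Under the hypotheses of the theorem, $K\le C\chi$ and $k_0\le K\le\zeta p/\Lambda$.

**Lemma 5.** With probability at least $1-1/p$, the following holds for all $W$ with $|W|\le D+1$ and all $w$ supported in $W$: the vector $z=S^*w$ satisfies $z_{(K)}\le\max_{l\in L\setminus W}|z_l|$.

*Proof.* By (F3), as $W$ and $w$ vary, there are at most $(p+1)^{2D+3}$ sets of the form $\{j\notin W:(S^*w)_j\ge1\}$. Each one of size at least $h$ is missed by $L$ with probability at most $e^{-hm/p}$. So with probability at least $1-1/p$, the set $L$ meets all of them.

If $z_{(K)}>0$, at least $2h$ nodes outside $W$ have $|z_j|\ge z_{(K)}$, and at least $h$ of these entries share a sign. Apply the preceding statement to $\pm w/z_{(K)}$. ∎

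The second lemma describes the vectors that are not spread out.

**Lemma 6.** Suppose $\eta<1/((D+1)k_0)$ and $\zeta p\ge(D+1)k_0$. Let $w=\Omega^*z$ be supported in $W$, with $|W|\le D+1$ and $z_{(k_0)}\le\xi$. Then there is a set $J$ with $|J|<k_0$ and
$$\Big\|w-\sum_{u\in J}z_u\Omega^*e_u\Big\|\le C\xi,\tag{6}$$
for which one of the following holds:

- (i) $J=\{u\}$ and $W=N[u]$.
- (ii) $|N[u]|<|W|$ for every $u\in J$.

*Proof.* Nonzero entries of $\Omega^*$ have magnitude in $[\alpha\mu,1/\mu]$. Set $\Gamma=(D+1)/(\alpha\mu^2)$. Let $k<k_0$ be the largest index with $z_{(k)}>\Gamma z_{(k+1)}$, or $k=0$ if there is none. Then $z_{(k+1)}\le\Gamma^{k_0}\xi$.

Let $J$ index the $k$ largest entries of $|z|$, and put $w'=\sum_{u\in J}z_u\Omega^*e_u$. The vector $w-w'$ has at most $(D+1)k_0$ nonzero entries, each of magnitude at most $(D+1)z_{(k+1)}/\mu$. This proves (6). If $k=0$, then (ii) holds vacuously.

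If $k\geq1$, then $\|w-w'\|_\infty<\alpha\mu z_{(k)}$. Hence $W$ contains every $j$ with $|w'_j|\ge\alpha\mu z_{(k)}$. This includes each node outside $J$ with exactly one neighbor in $J$; let $n_1$ be their number. It also includes some node of $J$, because $\|w'_J\|\ge\mu\|z_J\|\ge\mu\sqrt k\,z_{(k)}$. Thus $|W|\ge n_1+1$. For $k=1$ we get $W\supseteq N[u]$, so (i) or (ii) holds.

Now let $k\ge2$. Let $n_2$ count the outside nodes with at least two neighbors in $J$. Let $f_2\ge2n_2$ count their edges to $J$, and let $f_0$ count the edges inside $J$.

These $f_0+f_2$ edges form a graph on $k+n_2<(D+1)k_0$ nodes. By Assumption 3, $f_0+f_2\le k+n_2$. Every cycle in this graph has length at most $2k$, so the graph is a forest when $k\le3$. With $\iota=\mathbf 1\{k\le3\}$, we obtain $f_0+f_2\le k+n_2-\iota$, and hence $2f_0+f_2\le2(k-\iota)$.

For every $u\in J$, it follows that
$$n_1=\sum_{v\in J}\deg v-2f_0-f_2\ \ge\ \deg u+k-3+2\iota\ >\ \deg u .$$
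Therefore $|W|>|N[u]|$, which is (ii). ∎

*Proof of Theorem 3.* Work on the event of Lemma 5. Let $w\in\mathcal P_W$ and $z=S^*w$. Then $\|z\|\le C$, and $|z_l|\le2(D+1)\delta$ on $L\setminus W$. Lemma 5 and Theorem 2 give
$$z_{(k_0)}\le\xi:=C\chi^{(\gamma+\epsilon)/2}\delta .$$
So Lemma 6 applies to $w$. The hypothesis on $\delta$ lets us take $\xi$ below any fixed constant, and we may assume $\xi\ge\delta$.

We prove two statements by induction on $s$:

- The sets accepted through stage $s$ are exactly the sets $N[u]$ of size at most $s$.
- Each accepted vector $w_{N[u]}$ has a multiple $\tilde w_u$ with $\|\tilde w_u-\Omega^*e_u\|\le C\xi$.

Suppose $w_W$ is accepted at stage $s$. In case (ii) of Lemma 6, the bound (6) and the induction hypothesis put $w_W$ within $C\xi<\mu^2/2$ of $\mathcal H_s$, which is impossible. So case (i) holds and $W=N[u]$. Since $\|w_W\|\ge\mu^2/2$, (6) gives $|z_u|\ge\mu^3/4$. We can take $\tilde w_u=w_W/z_u$.

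Conversely, let $|N[u]|=s$. Form $\tilde\Omega$ from $\Omega^*$ by replacing column $v$ with $\tilde w_v$ whenever $|N[v]|<s$. The difference $\tilde\Omega-\Omega^*$ has at most $D+1$ nonzero entries in each row and column, so its norm is at most $C\xi\le\mu/2$. Each column of $\tilde\Omega$ is therefore at distance at least $\mu/2$ from the span of the others.

The vector $\mu\Omega^*e_u$ is thus at distance at least $\mu^2/2$ from $\mathcal H_s$. It lies in $\mathcal P_{N[u]}$, because $S^*\Omega^*e_u=e_u$. Hence $N[u]$ is accepted, and the induction is complete.

The sets $N[u]$ are distinct because $\mathcal G$ has no triangles. An edge $\{u,v\}$ lies in both $N[u]$ and $N[v]$. A non-edge lying in two such sets would create a four-cycle. Step 2 therefore returns $\mathcal G$.

Let $Y=\Omega^*\operatorname{diag}(\Omega^*)^{-1}$, whose singular values lie in $[\mu^2,\mu^{-2}]$. The column estimates and the common sparsity pattern give $\|\hat Y-Y\|\le C\xi$, and then $\|\hat Y^{-1}-Y^{-1}\|\le C\xi$. Since $Y^{-1}(u,u)=\Omega^*(u,u)S^*(u,u)$, Step 3 estimates each $\Omega^*(u,u)$ within $C\xi$. Consequently $\|\hat\Omega-\Omega^*\|\le C\xi$.

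Finally, let $t\ge\log p$. By Bernstein's inequality, a sample covariance entry has error above $\delta=C\sqrt{\log p/t}$ with probability at most $p^{-3}$. A union bound over the entries, which needs no independence between agents, gives the last assertion. ∎

### F. Proof of Corollary 1

The protocol of Section IV has load at most $8pm$ and uses at most $p(m+1)$ entries. Theorem 3 therefore gives the upper bound on $t^*$ and the lower bound on $\delta^*$.

For the other two bounds, take the bipartite graph from Lemma 1 and the matrix $\Sigma$ from Lemma 2(a). Every relabeling of this model satisfies Assumptions 1–3. We may replace any output with more than $Dp$ edges by the empty graph.

A successful scheme finds at least $dp/4$ edges in expectation. Theorem 1 then forces $B\ge cp^2$ for large $p$. Taking $B=8pm\cdot Ct^{1/\gamma}$ gives $t\ge c(p/m)^\gamma$. Taking $B=8pm\cdot C\delta^{-2/\gamma}$ gives $\delta\le C(m/p)^{\gamma/2}$. ∎
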